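# Which Base Models Make an Ensemble Interpretable? A Trichotomy by Cut Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A few decision trees can be explained exactly in polynomial time. Other base models are easy to explain alone, yet become intractable as soon as two of them vote. We identify the property responsible. The *maximal cut rank* of a model is the largest rank of its truth table, viewed as a matrix, over all ways of splitting its inputs in two. We consider every class of base models represented by tree tensor networks and applied to categorical features. This includes decision trees, ordered decision diagrams, automata, and linear models with small integer weights. For ensembles of $k$ models, computing SHAP values and completion counts is (i) fixed-parameter tractable if this rank is subpolynomial in the model size, (ii) polynomial for each fixed $k$, but not fixed-parameter tractable, if it grows polynomially, and (iii) intractable already for $k=2$ otherwise. The lower bounds assume a non-uniform form of FPT $\neq$ #W[1]. They rest on a structure theorem: large cut rank in a small network always comes from many independent channels, which can be found efficiently. We also prove an unconditional characterization, valid for all classes of Boolean functions, of when ensembles can be compiled into small networks.

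## 1 Introduction

Voting can turn interpretable models into an uninterpretable one. Bassan et al. (2025) made this precise in the framework of computational interpretability (Barceló et al., 2020), which measures a model by the cost of computing its explanations. They found that the type of base model is decisive. Most explanations for $k$ decision trees take polynomial time for each fixed $k$, although the exponent is expected to grow with $k$. Two linear models are already intractable.

Such results concern particular model classes and leave the general questions open: (i) Which property of a base model makes its ensembles tractable? (ii) Can intractability first appear at three models, or at ten, when two are easy? (iii) When can the exponent be independent of the number of models? (iv) Can one tell efficiently whether a given model is safe to put in an ensemble?

**Our Contributions.** We answer these questions for SHAP values and completion counts, for every class of base models given by tree tensor networks over categorical features. All four answers depend on one quantity, the maximal cut rank $R(f)$. It is a property of the function that a model computes. That small rank suffices for tractability follows from standard linear algebra. Our main contribution is the converse, which holds for each individual model.

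### 1.1 Negative Complexity Results

- **Any two models of large cut rank can be combined into a hard ensemble.** Models of size $s$ and maximal cut rank at least $s^{208E}$ simulate every binary counting constraint problem with $E$ constraints over a domain of size $s$. Each member of the resulting ensemble remains easy to explain (Theorem 4.6).
- **Polynomial rank forces a growing exponent.** The parameterized hardness known for decision trees holds for every class whose rank is at least $s^{\varepsilon}$ infinitely often (Theorem 5.1).
- **For compilation, no assumption is needed.** If a class of functions has superpolynomial rank, its two-model ensembles have no polynomial-size tree networks (Theorem 5.2).

### 1.2 Positive Complexity Results

- **One algorithm covers every tractable class.** Its running time is polynomial in the input length and in $\prod_j(R(f_j)+1)$. It also checks sufficient reasons and finds the size of minimum contrastive explanations (Proposition 4.2). Consequently, if SHAP is tractable for two models of a class, it is tractable for every fixed number.
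- **The deciding quantity can be estimated.** A randomized polynomial-time algorithm determines $1+\log_s R(f)$ up to a constant factor (Proposition 4.5).

The main text gives the statements and outlines their proofs. Complete proofs are in the appendix.

## 2 Preliminaries

**Complexity Classes.** A problem with input length $L$ and parameter $k$ is *fixed-parameter tractable* (FPT) if one algorithm solves it in time $g(k)L^{O(1)}$ for some function $g$. It is in XP if the time is $L^{g(k)}$. Counting cliques of a given size is complete for #W[1] (Flum & Grohe, 2004). We use the following form of FPT $\neq$ #W[1].

> **Clique Hypothesis.** For every $c$ there is a $\kappa$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ counts the $\kappa$-cliques of $N$-vertex graphs.

We use circuits and all large $N$ because we allow arbitrary model classes, whose hard members may be rare or uncomputable. Theorems 4.4, 4.6 and 5.2 do not use this hypothesis.

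A *binary CSP* consists of variables over a domain $[d]$ and constraints on pairs of variables, each given by a $0/1$ matrix. We assume that every variable occurs in a constraint.

**Setting.** There are $n$ categorical features with explicitly listed finite domains $D_1,\dots,D_n$. We explain a classifier $F:\prod_iD_i\to\{0,1\}$ at an instance $\mathbf x$.

## 3 Base-Model and Explanation Types

### 3.1 Ensemble and Base-Model Types

To isolate the effect of voting, we start from base models that are tractable by themselves. We use the following common format (Hackbusch & Kühn, 2009).

**Definition 3.1.** A *tree network* over a field $K$ is a rooted binary tree whose leaves are the inputs. Each node $u$ has a vector space $V_u$ over $K$, and the root has the space $K$. Each leaf maps the value of its input to a vector. Each inner node $u$, with children $u'$ and $u''$, applies a bilinear map $\mu_u:V_{u'}\times V_{u''}\to V_u$. The vector computed at $u$ is its *state*, and the state of the root is the output. The *width* is $\max_u\dim V_u$. We write $X_u$ for the set of inputs below $u$.

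Decision trees, ordered binary decision diagrams (OBDDs), automata, and linear classifiers with weights in unary all convert to tree networks in polynomial time. So do structured deterministic decomposable circuits (Pipatsrisawat & Darwiche, 2008), which include sentential decision diagrams. Tensor trains are the case in which the inner nodes form a path.

**Definition 3.2.** A *template* is a tree network over $\mathbb Q$ that computes a function $f:\{0,1\}^m\to\{0,1\}$, not identically zero. Its *size* $s$ is its encoding length, which we take to be at least $2$, $m$, and the width. A *type* is any set of templates.

A *wiring* feeds each input of a template with a test "$z_i\in U$" on one feature, where $U\subseteq D_i$. Constant tests are allowed. A *base model* is a wired template.

A feature may feed several inputs, as it does in a decision tree with categorical splits. Call a wiring *local* if, for each node $u$, at most four features feed nonconstant tests both inside and outside $X_u$. A single locally wired model can always be explained in polynomial time (Lemmas A.1 and A.2). Our ensemble algorithm allows all wirings, and our hardness results use only local ones.

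A *$k$-ensemble* outputs $1$ if at least $\lceil k/2\rceil$ of its $k$ base models do. Our algorithm also allows any other polynomial-time aggregation rule, such as weighted voting or stacking.

### 3.2 Explanation Types

We use four queries studied by Bassan et al. (2025). Each receives $F$ and $\mathbf x$.

> **CC (Count Completions).** Given $S\subseteq[n]$, output the fraction of inputs agreeing with $\mathbf x$ on $S$ that receive the prediction $F(\mathbf x)$.

> **SHAP.** Given a feature $i$ and a product distribution, output
> $$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big),$$
> where $v(S)=\mathbb E_{\mathbf z}F(\mathbf x_S;\mathbf z_{\bar S})$.

> **CSR (Check Sufficient Reason).** Given $S$, decide whether its completion count is $1$.

> **MCR (Minimum Change Required).** Given $b$, decide whether changing at most $b$ features can change the prediction.

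All our lower bounds for SHAP use the uniform distribution.

## 4 When Voting Creates a Complexity Gap

**Definition 4.1.** Let $f$ be a function on $\{0,1\}^m$ and let $A\subseteq[m]$. The *cut matrix* of $A$ has a row for each assignment $a$ to $A$, a column for each assignment $b$ to the other inputs, and entries $f(a,b)$. Its rank is $r_f(A)$. The *maximal cut rank* is $R(f)=\max_A r_f(A)$, with ranks taken over $\mathbb Q$.

A network of width $w$ satisfies $r_f(X_u)\le w$ at every node, because the output is linear in the state at $u$. Other cuts can have exponential rank. They matter in an ensemble, whose members may group the features differently.

### 4.1 No Gap for Small Cut Rank

**Proposition 4.2.** *For an ensemble with templates $f_1,\dots,f_k$, the queries CC, SHAP, CSR and MCR can be solved deterministically in time*
$$\Big(L\prod_{j=1}^k\big(R(f_j)+1\big)\Big)^{O(1)}.$$
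*The bound still holds with one further member of arbitrary cut rank, given as a tree network whose leaves are the features.*

*Proof Sketch.* We rebuild all members on a common tree by computing row bases of their cut matrices. The tensor product of these networks represents the ensemble, and each query is a weighted sum over it. See Appendix A.

### 4.2 A Gap for Every Model of Large Cut Rank

A large cut rank provides one large nonsingular matrix. This alone does not give a hardness proof: a feature that indexed its rows would have a superpolynomial domain. We need many small matrices that can be used independently.

**Definition 4.3.** A function $f:\{0,1\}^m\to K$ contains *$t$ channels of dimension $d$* if there are

- disjoint sets of inputs $A_1,B_1,\dots,A_t,B_t$, and an assignment $\sigma$ to the remaining inputs,
- lists of assignments $P_j\subseteq\{0,1\}^{A_j}$ and $Q_j\subseteq\{0,1\}^{B_j}$, and
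- matrices $\alpha_j\in K^{[d]\times P_j}$ and $\beta_j\in K^{[d]\times Q_j}$, and a scalar $c\ne0$,

such that for all $i,i'\in[d]^t$,
$$\sum_{a\in\prod_jP_j}\ \sum_{b\in\prod_jQ_j}f(a,b,\sigma)\prod_{j=1}^t\alpha_j(i_j,a_j)\,\beta_j(i'_j,b_j)=c\prod_{j=1}^t\mathbf 1[i_j=i'_j].\tag{1}$$

In words, linear maps applied to each block separately turn $f$ into $t$ independent equality tests. Equation (1) implies $r_f(A_1\cup\dots\cup A_t)\ge d^t$. Our main technical result is a converse for narrow networks.

**Theorem 4.4 (Structure theorem).** *Let $f\not\equiv0$ have $m$ inputs and a tree network of width $w$ over any field. Let $d\ge2$ and $\rho=2w^2d$. For every $A\subseteq[m]$ there is a $t\ge0$ such that $f$ contains $t$ channels of dimension $d$, with lists of length $\rho+1$, and, over that field,*
$$r_f(A)\le\rho\,\big(2mw^6\rho^4\big)^t.$$
*Moreover, the channels can be numbered so that for every node $u$, some interval of channels lies inside $X_u$ and at most one other channel meets $X_u$.*

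*Proof Sketch.* A part of the network with rank above $\rho$ yields one channel, and can be made to pass on a state that does not depend on the value sent through it. We grade the states at each node by the number of channels extracted in producing them. If the root has degree $t$, the degree rises at no more than $t$ nodes in any term of the network's expansion. Between these nodes all ranks are at most $\rho$, since otherwise we could extract another channel. Summing over the positions of the rises gives the bound. See Appendix B.

**Proposition 4.5.** *There is a randomized algorithm that, given a template $f$ of size at most $s$, runs in time $s^{O(1)}$ and finds $t$ channels of dimension $s$ over a prime field. Always $s^t\le R(f)$, and with probability at least $1/3$,*
$$R(f)\le s^{96t+16}.$$

*Proof Sketch.* A random cut has rank at least $R(f)^{1/4}$ with probability at least $1/2$. For a given cut, the construction behind Theorem 4.4 needs only polynomial identity tests. See Appendix C.

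**Theorem 4.6.** *Let $f_1,f_2$ be templates, possibly equal, of size at most $s$ and maximal cut rank at least $s^{208E}$, where $E\ge1$. Given $f_1$ and $f_2$, the solutions of any binary CSP with $E$ constraints over $[s]$ can be counted in expected time $s^{O(1)}$ with an oracle for CC, or with an oracle for SHAP. Every oracle query concerns a $2$-ensemble of locally wired copies of $f_1$ and $f_2$.*

*Proof Sketch.* We create a feature for each occurrence of a variable in a constraint. The channels of $f_1$ check that the occurrences of each variable agree. The channels of $f_2$ check the constraints. The matrices in (1) become weights on feature values, which we remove by duplicating values and using the Chinese remainder theorem. See Appendix D.

**Corollary 4.7.** *Suppose a polynomial-time algorithm produces, on input $1^\ell$, a template of type $\mathcal C$ with $R(f)\ge2^\ell$. Then CC and SHAP are #P-hard for $2$-ensembles of locally wired models of type $\mathcal C$, under zero-error randomized Turing reductions.*

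## 5 Impact of the Base-Model Type on Ensemble Interpretability

### 5.1 The Trichotomy

The *rank exponent* of a type $\mathcal C$ is
$$\gamma(\mathcal C)=\limsup_{f\in\mathcal C,\ s(f)\to\infty}\frac{\log R(f)}{\log s(f)},$$
with $\gamma(\mathcal C)=0$ if $\mathcal C$ is finite.

**Theorem 5.1 (Trichotomy).** *Let $\mathcal C$ be any type, and consider its $k$-ensembles with parameter $k$.*

1. *If $\gamma(\mathcal C)=0$, then CC, SHAP, CSR and MCR are FPT.*
2. *If $0<\gamma(\mathcal C)<\infty$, then all four queries can be solved in time $L^{O(k)}$. Under the Clique Hypothesis, neither CC nor SHAP is FPT.*
3. *If $\gamma(\mathcal C)=\infty$, then under the Clique Hypothesis neither CC nor SHAP can be solved in polynomial time for $k=2$.*

*The lower bounds hold even when every member is locally wired, and hence tractable on its own.*

The proof is in Appendix E. Table 1 places familiar models in the three cases.

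**Table 1.** Complexity of CC and SHAP for ensembles, parameterized by $k$.

| Base models | Maximal cut rank | Ensembles |
|---|---|---|
| Conjunctions and parities | $\le2$ | FPT |
| "At least $r$ of $m$" rules, $r$ fixed | $\le r+1$ | FPT |
| Decision trees with $\ell$ leaves | $\le\ell$ | XP, not FPT |
| Linear models with unary weights of total magnitude $W$ | $\le W+1$ | XP, not FPT |
| Trees with such linear models at their $\ell$ leaves | $\le\ell(W+1)$ | XP, not FPT |
| Comparison of two $\ell$-bit numbers | $2^\ell$ | #P-hard at $k=2$ |
| The rule set $\bigvee_{i\le\ell}(a_i\wedge b_i)$ | $\ge2^\ell-1$ | #P-hard at $k=2$ |

The upper bounds hold because a tree path has rank one across every cut, and a row of a linear model's cut matrix is determined by a partial sum. Alternating decision lists and majorities have triangular submatrices of order $\Omega(m)$, so the middle three types have positive exponent. The last two rows give a triangular matrix and the complement of the set-disjointness matrix. Both have networks of constant width, and Corollary 4.7 applies to them.

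Comparison is a linear model. It shows that a type of linear model can be tractable for CC and SHAP alone and still be intractable in pairs.

### 5.2 An Unconditional Characterization

The same boundary determines when ensembles can be compiled. Here we need no complexity hypothesis and no assumption on how the base models are represented.

**Theorem 5.2.** *Let $\mathcal C$ be any set of Boolean functions, each assigned a size $s\ge\max(m,2)$. For an ensemble of wired functions from $\mathcal C$, let $s$ be the largest size and $D$ the largest domain size. The following are equivalent.*

1. *$R(f)\le s^{O(1)}$ for all $f\in\mathcal C$.*
2. *Every $k$-ensemble has, on every binary tree over the features, a rational network of width $s^{O(k)}$.*
3. *Every $2$-ensemble has, on some binary tree over the features, a rational network of width $(sD)^{O(1)}$.*

*Proof Sketch.* Statement 3 gives each $f$ a narrow network, so Theorem 4.4 applies. If there were many channels, two copies of $f$ would simulate constraints on an expander graph, which has large rank across every balanced cut. See Appendix F.

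## 6 Practical Implications

The sum $\sum_j\log(R(f_j)+1)$ acts as a budget for exact explanation. It can be divided among members of different types and bounded before training, by limiting the number of leaves or the precision of the weights. In particular, linear models with weights of polynomial magnitude fall in the same case as decision trees. One member of large rank can be added at polynomial cost, whereas two can already cause intractability. These are worst-case statements, and we have not optimized the exponents.

## 7 Related Work

**Explaining ensembles.** Bassan et al. (2025) classify decision trees, linear models and neural networks. Ordyniak et al. (2024) study sufficient and contrastive explanations for further classes. They show that OBDD ensembles are in XP when the diagrams share a variable order, and hard for a constant number of diagrams otherwise. Hardness from differing orders goes back to Fortune et al. (1978). Vergari et al. (2021) show that multiplying two structured circuits is #P-hard in general, and single out *omni-compatible* circuits as a safe subclass. These hardness proofs construct suitable members of a particular class. Theorem 4.6 works with whichever models it is given, provided their rank is large. To our knowledge, no criterion was previously known to be both necessary and sufficient across these classes.

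**Algorithms.** The reduction of SHAP to weighted counting is due to Van den Broeck et al. (2022) and Arenas et al. (2023), and Marzouk et al. (2025) treat tensor trains. That cut ranks determine the best width for a fixed order or tree is classical (Nisan, 1991; Hackbusch & Kühn, 2009). Proposition 4.2 combines these ideas. Polynomials of small width in every order are studied in algebraic complexity (Ramya & Tengse, 2022).

**Proof ideas.** Blockwise linear transformations are familiar from holographic reductions (Valiant, 2008). Extracting a channel resembles localizing entanglement in a spin chain (Verstraete et al., 2004) and the computational wires of Gross & Eisert (2010). The rank inequality in Lemma C.1 is due to Cadney et al. (2014). The form of Theorem 5.1 follows the treewidth classifications of Dalmau & Jonsson (2004) and Grohe (2007), and Chandrasekaran et al. (2008) use non-uniformity for the same purpose as we do.

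## 8 Limitations and Future Work

**Decision queries.** Our lower bounds do not extend to CSR and MCR. The template $\bigoplus_i a_ib_i$ has exponential rank, yet these two queries are in XP for its ensembles. To see this, suppose $F(\mathbf z)\neq F(\mathbf x)$, and use one bit per feature to switch from $\mathbf x$ to $\mathbf z$. Then $F-F(\mathbf x)$ is a nonzero polynomial of degree at most $2k$ over $\mathbb F_2$ in these bits. A minimal monomial gives a change of at most $2k$ features that alters the prediction, so exhaustive search suffices. The exact boundary for these queries remains open. We do not treat minimum sufficient reasons, which are NP-hard for a single tree (Barceló et al., 2020).

**Boolean features.** Our lower bounds use domains of polynomial size, and they fail if every feature is Boolean. Equality of two bit strings has exponential rank, but on Boolean features a conjunction of such models only equates literals and constants. Inclusion–exclusion then makes CC and SHAP FPT.

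**Unstructured circuits.** Theorem 5.1 requires a small tree network for each base model. Extending it to all deterministic decomposable circuits is open. Theorem 5.2 does apply to them.

## 9 Conclusion

For tree-structured base models on categorical features, the growth of the maximal cut rank determines the complexity of exact SHAP values and completion counts. The behavior known for decision trees and the hardness known for pairs of models are two of only three possibilities. The third is fixed-parameter tractability.

## Impact Statement

This work is theoretical. It concerns the cost of computing explanations and does not assess how useful they are to people.

# Appendix

- **Appendix A** proves Proposition 4.2.
- **Appendix B** proves Theorem 4.4.
- **Appendix C** proves Proposition 4.5.
- **Appendix D** proves Theorem 4.6 and Corollary 4.7.
- **Appendix E** proves Theorem 5.1.
- **Appendix F** proves Theorem 5.2.

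## A Proof of Proposition 4.2

For weights $\omega_i:D_i\to\mathbb Q[\xi]$ of degree at most one, put
$$Z(F;\omega)=\sum_{\mathbf z}F(\mathbf z)\prod_i\omega_i(z_i).$$
Since $Z(1;\omega)$ is a product of $n$ explicit sums, $Z(F;\omega)$ also determines $Z(1-F;\omega)$.

**Lemma A.1.** *Each of CC, CSR, MCR and SHAP reduces in polynomial time to computing $Z(F;\omega)$.*

*Proof.* Let $F'\in\{F,1-F\}$ be the indicator of a prediction different from $F(\mathbf x)$.

For CC and CSR, set $\omega_i(a)=\mathbf 1[a=x_i]$ for $i\in S$ and $\omega_i(a)=1/|D_i|$ otherwise. The completion count is $1-Z(F';\omega)$.

For MCR, set $\omega_i(x_i)=1$ and $\omega_i(a)=\xi$ for $a\ne x_i$. The lowest degree occurring in $Z(F';\omega)$ is the minimum number of changes.

For SHAP, let $p_j$ be the marginals. Set $\omega_i(a)=\mathbf 1[a=x_i]-p_i(a)$, and $\omega_j(a)=p_j(a)+\xi\,\mathbf 1[a=x_j]$ for $j\neq i$. The coefficient of $\xi^r$ in $Z(F;\omega)$ is the sum of $v(S\cup\{i\})-v(S)$ over all $S\not\ni i$ of size $r$. These sums determine $\phi_i$. ∎

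**Lemma A.2.** *$Z(F;\omega)$ can be computed in polynomial time if $F$ is a locally wired template, or a tree network whose leaves are the features.*

*Proof.* In the second case, replace each leaf state by its weighted sum over the domain and evaluate the network. This is correct by bilinearity.

In the first case, substitute the constant tests. Call a feature *split* at $u$ if it feeds inputs both inside and outside $X_u$. For each joint value of the at most four split features, store the weighted sum of the state of $u$ over the features that feed only inputs in $X_u$. To compute this table from those of the children, enumerate the at most eight features split at either child, apply $\mu_u$, and sum out, with their weights, the features that are no longer split. Each unused feature contributes the sum of its weights as a factor.

In both cases each weight and each node contributes one factor to each term, so bit lengths are polynomial. ∎

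**Lemma A.3.** *Given a wiring $h$ of a template $f$ and any binary tree over the features, we can compute in polynomial time in the input length and $R(f)$ a network for $h$ on that tree of width at most $R(f)$.*

*Proof.* Let $u$ be a node of the target tree and $a$ an assignment to the features below it. Let $\mathrm{row}_u(a)$ be the function of the remaining *template inputs* obtained by substituting the tests on these features into $f$. These functions are rows of one cut matrix, so they span a space of dimension at most $R(f)$. Choose a set $H_u$ of assignments whose rows form a basis, and let $\psi_u(a)$ be the coordinate vector of $\mathrm{row}_u(a)$.

Expanding in the bases of the two children gives
$$\mathrm{row}_u(a',a'')=\sum_{b'\in H_{u'},\,b''\in H_{u''}}\psi_{u'}(a')_{b'}\,\psi_{u''}(a'')_{b''}\,\mathrm{row}_u(b',b'').$$
Hence $H_u$ can be chosen inside $H_{u'}\times H_{u''}$, and $\psi_u$ is bilinear in the states of the children. At a leaf, the candidates are the values of its feature. At the root, every row is $0$ or $1$, so the state is $h$. If the root basis is empty, then $h\equiv0$.

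Over $\mathbb Q$, the candidate rows satisfy the same linear relations as the rows of their Gram matrix. A Gram entry has the form $\sum_yf(a,y)f(\tilde a,y)$. It is a weighted sum over the tensor square of the network for $f$, and is computed as in Lemma A.2. Gaussian elimination then yields the basis and the bilinear map. All Gram entries are integers at most $2^m$, so the coefficients have polynomial length by Cramer's rule. ∎

*Proof of Proposition 4.2.* Choose the tree of the additional member, or any tree if there is none. Rebuild the other members $h_1,\dots,h_k$ on it using Lemma A.3. Append to every state of every member a coordinate that always equals $1$, and take the tensor product of the networks. The members $h_1,\dots,h_k$ contribute a factor of at most $\prod_j(R(f_j)+1)$ to its width.

The coordinates at the root are the products of all subsets of the votes. The aggregation rule is a linear combination of these products, with coefficients computable in time $2^{O(k)}L^{O(1)}$. This is within the bound because $R(f_j)\ge1$. Now apply Lemmas A.1 and A.2. ∎

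## B Proof of Theorem 4.4

We first extract a single channel.

**Lemma B.1.** *Let $T:K^P\times K^Q\to V$ be bilinear, with $\dim V\le w$. Suppose $\lambda\circ T$ has rank greater than $2w^2d$ for a linear functional $\lambda$ on $V$. Then there are $\alpha^1,\dots,\alpha^d\in K^P$, $\beta^1,\dots,\beta^d\in K^Q$ and $v\in V$ with*
$$\lambda(v)=1\qquad\text{and}\qquad T(\alpha^i,\beta^{i'})=\mathbf 1[i=i']\,v.$$
*They can be found with polynomially many field operations.*

*Proof.* We choose pairs $(a_j,b_j)$ for $j=1,\dots,wd$ in turn. At step $j$, require $T(a_j,b_l)=0$ and $T(a_l,b_j)=0$ for all $l<j$. This confines each of $a_j$ and $b_j$ to a subspace of codimension less than $w^2d$. Restricting to these subspaces lowers the rank of $\lambda\circ T$ by less than $2w^2d$. We can therefore choose the pair so that $v_j=T(a_j,b_j)$ satisfies $\lambda(v_j)=1$.

Next choose disjoint sets $G_1,\dots,G_d\subseteq[wd]$ in turn, where $G_i$ indexes a basis of the span of the vectors $v_j$ not yet used. Each set has at most $w$ elements, so all are nonempty. Their spans decrease. Thus any $v=v_l$ with $l\in G_d$ can be written, for every $i$, as $v=\sum_{j\in G_i}c_jv_j$. Put $\alpha^i=\sum_{j\in G_i}c_ja_j$ and $\beta^i=\sum_{j\in G_i}b_j$. All cross terms vanish, which proves the identity. ∎

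**Realizable states.** Let $\varphi_u$ be the state of $u$, as a function of the inputs $X_u$. A *realization of degree $g$* of a vector $e\in V_u$ is a system of $g$ channels inside $X_u$, with lists of length $\rho+1$, that satisfies (1) with $\varphi_u$ in place of $f$ and $e$ in place of $c$. There are three ways to obtain one.

*(a) Leaves.* Each of the two states of a leaf has a realization of degree $0$.

*(b) Products.* Suppose $e'$ and $e''$ have realizations of degrees $g'$ and $g''$ at the children of $u$. By bilinearity, their union realizes $\mu_u(e',e'')$ with degree $g'+g''$.

*(c) Extraction.* A *piece* with *top* $u$ is a $V_u$-valued function $T$ of one of two forms.

- It is $\varphi_u$ itself. Its *base degree* is then $g=0$.
- It is the function of the inputs $X_u\setminus X_{u_0}$ obtained by replacing the state of a proper descendant $u_0$, the *hole*, by a fixed realized vector. Its base degree $g$ is the degree of that realization.

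Suppose $\lambda\circ T$ has rank greater than $\rho$ across the cut that $A$ induces on the inputs of $T$. Restrict to a nonsingular submatrix of order $\rho+1$ and apply Lemma B.1. This gives one new channel on the inputs of $T$. The state at $u$ is linear in the state at the hole, so we may add this channel to the realization at the hole, if there is one. The result realizes, with degree $g+1$, a vector $v$ with $\lambda(v)=1$.

**Lemma B.2.** *At every node $u$ there is a basis $\mathcal B_u$ of the span of the values of $\varphi_u$, each of whose elements $e$ has a realization, of degree $\deg e$, built by (a)–(c), such that the following hold.*

- **(P1)** *For $e'\in\mathcal B_{u'}$ and $e''\in\mathcal B_{u''}$, the vector $\mu_u(e',e'')$ is a combination of elements of degree at least $\deg e'+\deg e''$.*
- **(P2)** *Let $T$ be a piece with top $u$ and base degree $g$, whose hole, if any, carries a basis element. For every $e\in\mathcal B_u$ with $\deg e\le g$, the $e$-coordinate of $T$ has rank at most $\rho$ across $A$.*

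*All basis elements at leaves have degree $0$.*

*Proof.* We work from the leaves upward. At $u$, keep a pool of realized vectors. Initially it contains the two states if $u$ is a leaf, and all products of basis elements of the children otherwise. The pool spans the same space as the values of $\varphi_u$, and the values of all pieces lie in this space.

Let $W_g$ be the span of the pool vectors of degree at least $g$. Scan the pool in order of decreasing degree, keeping each vector that is independent of those already kept. This gives a basis whose elements of degree at least $g$ span $W_g$, so (P1) holds.

Suppose (P2) fails for $T$ and $e$. The $e$-coordinate functional $\lambda$ vanishes on $W_{g+1}$, because $\deg e\le g$. Rule (c) therefore gives a vector of degree $g+1$ outside $W_{g+1}$. Add it to the pool and recompute the basis.

Each addition increases $\sum_{g\ge1}\dim W_g$. Channels use disjoint nonempty sets of inputs, so this sum is at most $mw$. The process therefore stops, with (P2) satisfied. At a leaf, every cut has rank at most one, so nothing is added. ∎

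Since $f\not\equiv0$, the basis at the root is a single nonzero scalar $c$. Let $t$ be its degree. Its realization consists of $t$ channels in $f$.

**The rank bound.** Write the network in the bases $\mathcal B_u$. Then $f/c$ is a sum over all labelings of the nodes by elements $e_u\in\mathcal B_u$. Each term is a product of one coefficient of $\mu_u$ for each inner node and one coordinate of the state for each leaf.

By (P1), we may restrict to labelings in which every *increment*
$$\deg e_u-\deg e_{u'}-\deg e_{u''}$$
is nonnegative. The increments sum to $t$, so the set $J$ of nodes with positive increment has size $j\le t$. There are at most $m^j$ choices of $J$ for each $j$.

Fix $J$, and let $\bar J$ be its closure under lowest common ancestors, so that $|\bar J|\le2j$. Deleting $\bar J$ from the tree leaves at most $4j+1$ components. The top of each component is the root or a child of a node in $\bar J$. At most one node of $\bar J$ has its parent in a given component, since the lowest common ancestor of two such nodes would lie in that component. Call this node, if it exists, the hole of the component.

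Now fix the labels of the nodes of $\bar J$ and of their children. There are at most $w^{6j}$ choices. These labels decide whether a nonzero term has its positive increments exactly at $J$:

- They determine the increments on $\bar J$.
- The increments in a component all vanish exactly when the label of its top has the same degree as the label of its hole, or degree $0$ if there is no hole.

For each admissible choice, we can therefore sum freely over all other labels. The sum is a scalar times a product with one factor per component. Each factor is a coordinate of a piece, at a basis element whose degree equals the base degree. By (P2), it has rank at most $\rho$. The factors depend on disjoint inputs, so their product has rank at most $\rho^{4j+1}$. Altogether,
$$r_f(A)\le\sum_{j=0}^tm^jw^{6j}\rho^{4j+1}\le\rho\,(2mw^6\rho^4)^t.$$

**The numbering.** Each channel came from a piece. By construction, the tops of these pieces are distinct, and if one top lies below another, then it lies in the subtree of the other's hole. Number the channels by the preorder of their tops.

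Fix $u$. The channels with top in the subtree of $u$ form an interval and lie inside $X_u$. Any other channel meeting $X_u$ has its top at a proper ancestor of $u$. If there were two such channels, $u$ would lie below the hole of the higher one, which would then miss $X_u$. ∎

## C Proof of Proposition 4.5

**Lemma C.1.** *Over any field, let $R$ be the largest cut rank of a function. A uniformly random cut has rank at least $R^{1/4}$ with probability at least $1/2$.*

*Proof.* Write $r$ for the cut rank. We first show $r(X\cap Y)\le r(X)r(Y)$. Let $a,b,c,e$ denote assignments to $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and the remaining inputs. Choose $r(X)$ columns $(c_i,e_i)$ that span the cut matrix of $X$. Every function $f(\cdot,b,c,e)$ is then a combination of the functions $f(\cdot,b,c_i,e_i)$. For fixed $i$, these are the columns of a submatrix of the cut matrix of $Y$, so they span at most $r(Y)$ dimensions. This proves the inequality.

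Cut rank is invariant under complementation, so the same bound holds for unions and differences. Hence
$$r(X\triangle Y)\le r(X\setminus Y)\,r(Y\setminus X)\le\big(r(X)r(Y)\big)^2.$$
Let $A$ attain $R$, let $X$ be uniform, and put $Y=X\triangle A$. At least one of $r(X)$ and $r(Y)$ is at least $R^{1/4}$, and $Y$ is also uniform. ∎

**The field.** Choose a random prime $p$ with $10s^2$ bits. It exceeds every denominator in the network, so the network reduces modulo $p$. Call $p$ *good* for $f$ if it does not divide a fixed nonzero minor of order $R(f)$ of a cut matrix. That minor has absolute value at most $(2^m)!$, and so has at most $m2^m\le4^s$ prime divisors. There are at least $2^{5s^2}$ primes of the chosen length. Thus $p$ is good with probability at least $1-2^{-16}$, and then the largest cut rank over $\mathbb F_p$ equals $R(f)$.

**The algorithm.** Choose a random cut $A$ and run the construction of Lemma B.2 over $\mathbb F_p$, with $d=s$. The only step beyond linear algebra is to decide whether a coordinate $G$ of a piece has rank above $\rho$, and if so to find a nonsingular submatrix.

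The network evaluates the multilinear extension $\tilde G$ of $G$ if we give a leaf with argument $\xi$ the state $(1-\xi)\varphi(0)+\xi\varphi(1)$. For separate tuples of variables $\xi_i$ and $\eta_j$ on the two sides of the cut, consider
$$\Delta=\det\big(\tilde G(\xi_i,\eta_j)\big)_{i,j\le\rho+1}.$$
Each variable occurs in only one row or one column, so $\Delta$ is multilinear. It is therefore nonzero exactly when it is nonzero at a Boolean point, that is, when $G$ has rank above $\rho$.

Evaluate $\Delta$ at a random point. If the value is nonzero, replace the coordinates one at a time by $0$ or $1$ while keeping it nonzero, which multilinearity permits. This yields the submatrix. By the Schwartz–Zippel lemma, a test misses a large rank with probability at most $(\rho+1)m/p\le s^6/p$. There are at most $2m(mw+1)(2mw+1)w\le s^9$ tests, so the total error is below $1/100$.

**The guarantees.** The channels found are always valid. Reduction modulo $p$ cannot increase the rank of a $0/1$ matrix, so $s^t\le R(f)$. Also $\rho\le s^4$ and $2mw^6\rho^4\le s^{24}$. For a good prime, Lemma C.1 and Theorem 4.4 give
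$$R(f)^{1/4}\le s^{24t+4}$$
with probability at least $0.49$. ∎

## D Proofs of Theorem 4.6 and Corollary 4.7

Fix a binary CSP with $E$ constraints over $[d]$. It has $2E$ *occurrences* of variables in constraints. For $y\in[d]^{2E}$, let $g(y)=1$ if all occurrences of each variable agree and all constraints hold, and let $g(y)=0$ otherwise. The number of solutions is $\sum_yg(y)$.

**Lemma D.1.** *Suppose $f_1,\dots,f_k$ contain channels of dimension $d$ over $K$, with lists of length at most $q$. Suppose they are divided into two groups, each with at least $2E$ channels in total. Then we can efficiently construct features with domains of size at most $dq^4$, wirings $h_l$ of $f_l$, and weights $\omega_o:D_o\to K$ with the following properties.*

*Every occurrence $o$ has its own feature, whose value includes a component $y_o\in[d]$. For some $c\ne0$ and every $y$,*
$$\sum_{\mathbf z\text{ with components }y}\ \prod_lh_l(\mathbf z)\prod_o\omega_o(z_o)=c\,g(y),\tag{2}$$
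*where the last product runs over all features. A wiring is local if its template has one channel, or has channels numbered as in Theorem 4.4.*

*Proof.* For the first group, order the occurrences so that those of each variable are consecutive. For the second, order them so that the two occurrences of each constraint are consecutive. Pad each order with its own dummy positions, whose $y$-value is fixed to $1$, until it has one more position than the group has channels.

Then $g$ is the product of two expressions of the form $\prod_jC_j(y_j,y_{j+1})$, one for each order. In the first, each $C_j$ is an identity or an all-ones matrix. In the second, each is a constraint matrix or an all-ones matrix.

List the channels of each group, one template after another. Attach block $A_j$ to position $j$ and block $B_j$ to position $j+1$. Each occurrence or dummy becomes one feature, with at most four attached blocks. Its value consists of its $y$-value and one list element for each attached block. Wire each block to read its list element, and set the other inputs according to $\sigma$. Every input then receives a test on one feature.

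The weight of a feature value is a product over its attached blocks. The factor is $(C_j\alpha_j)(y_j,a_j)$ for $A_j$ and $\beta_j(y_{j+1},b_j)$ for $B_j$. By (1), summing over the list elements of one template gives a nonzero constant times the product of its factors $C_j(y_j,y_{j+1})$. Multiplying over the templates proves (2).

For locality, fix a node $u$ of a template. A feature can be split at $u$ only if it lies at an end of the interval from Theorem 4.4 or is attached to the one exceptional channel. There are at most four such features. A template with one channel reads only two features. ∎

**Lemma D.2.** *In Lemma D.1, let the $f_l$ be Boolean and let $K=\mathbb F_p$ with $p>d^{2E}$. The number of solutions can be computed from polynomially many unweighted counts $\sum_{\mathbf z}\prod_lh_l(\mathbf z)$, taken over domains in which values have been duplicated. The reduction is deterministic, and polynomial in $d$, $q$, $\log p$ and the total size of the templates.*

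*Proof.* Lift the weights to integers in $[0,p)$, and let $Z$ be the resulting integer sum of the left side of (2) over all $y$. Its bit length is at most some polynomial bound $\ell$.

For each of the first $\ell+1$ primes $\pi$, replace every value $a$ of every feature $o$ by a number of copies in $\{1,\dots,\pi\}$ congruent to $\omega_o(a)$. All tests treat the copies alike, so locality is preserved. The unweighted count is then congruent to $Z$ modulo $\pi$. These primes are $O(\ell\log\ell)$ and their product exceeds $Z$, so the residues determine $Z$.

By (2), the number of solutions is congruent to $c^{-1}Z$ modulo $p$. It is less than $p$, so this determines it. ∎

Either oracle yields the number $\#F$ of inputs that an ensemble accepts. For CC, take $S=\emptyset$. For SHAP under the uniform distribution, use the identity $\sum_i\phi_i=F(\mathbf x)-\mathbb E F$.

*Proof of Theorem 4.6.* Run the algorithm of Appendix C on both templates with a common prime. Since $208E\ge96\cdot2E+16$, it finds at least $2E$ channels in each with constant probability. Repeat until it does. Then $2E\le s$, so $p>s^{2E}$, and the lists have length at most $s^4+1$.

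Apply Lemmas D.1 and D.2 with one template per group. The $2$-ensemble of $h_1$ and $h_2$ is $F=h_1\vee h_2$, so
$$\#(h_1h_2)=\#h_1+\#h_2-\#F.$$
Lemma A.2 computes the first two terms, and the oracle supplies the third. ∎

*Proof of Corollary 4.7.* Counting the solutions of a monotone 2-CNF is #P-hard (Valiant, 1979). A formula with $E$ clauses is a binary CSP over $[s]$ whose constraints forbid all values other than $1$ and $2$. The template produced on input $1^\ell$ has size $s=\ell^{O(1)}$, so some $\ell$ polynomial in $E$ satisfies $2^\ell\ge s^{208E}$. Apply Theorem 4.6 to two copies of it. ∎

## E Proof of Theorem 5.1

**Upper bounds.** Suppose $\gamma(\mathcal C)=0$. For each $k$, all but finitely many templates satisfy $R(f)+1\le s(f)^{1/k}$. Hence $\prod_j(R(f_j)+1)\le g(k)L$ for some function $g$, and Proposition 4.2 gives an FPT algorithm. If $\gamma(\mathcal C)<\infty$, then $R(f)\le s(f)^{O(1)}$ throughout $\mathcal C$, and the same algorithm takes time $L^{O(k)}$.

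For the lower bounds, note that the ordered $\kappa$-cliques of an $N$-vertex graph are the solutions of a binary CSP over $[N]$ with $E=\binom\kappa2$ constraints.

**Case 2.** There is an $\varepsilon\in(0,1]$ such that infinitely many templates satisfy $R(f)\ge s^\varepsilon$. Fix $\kappa$, take a large such template, and put $N=\lceil s^\varepsilon\rceil$. Some cut matrix has an $N\times N$ submatrix $M$ that is nonsingular over $\mathbb Q$. As in Appendix C, it is nonsingular modulo some prime $p$ with $10s^2$ bits, and $p>N^{2E}$ for large $s$. Taking $\alpha=M^{-1}$ and $\beta=I$ gives one channel of dimension $N$, with lists of length $N$.

Apply Lemmas D.1 and D.2 to $4E$ copies of $f$. Since $f$ is nonconstant, we can add $4E-1$ copies wired to output $0$. The resulting $(8E-1)$-ensemble is the conjunction of the first $4E$ members.

Suppose CC or SHAP can be solved in time $g(k)L^c$. Hardwiring $f$, $p$ and the channel gives a circuit of size $g'(\kappa)s^{O(c+1)}$ that counts $\kappa$-cliques. For infinitely many $N$ this is $N^{O((c+1)/\varepsilon)}$, with an exponent independent of $\kappa$. This contradicts the Clique Hypothesis.

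**Case 3.** Fix $\kappa$. Infinitely many templates satisfy $R(f)\ge s^{208E}$. For each, put $N=s$, and hardwire $f$, a prime and the channels from the proof of Theorem 4.6. The rest of that reduction is deterministic and takes time $s^{O(1)}$, with an absolute exponent. An algorithm with running time $L^c$ for $2$-ensembles would thus give circuits of size $N^{O(c+1)}$ for infinitely many $N$, again with an exponent independent of $\kappa$. ∎

## F Proof of Theorem 5.2

**1 implies 2.** The constructions of Appendix A give width at most $\prod_j(R(f_j)+1)$ on any tree. A network for $f_j$ was needed there only for efficient computation.

**2 implies 3.** This is immediate.

**3 implies 1.** Let $f\in\mathcal C$ be nonconstant, since otherwise $R(f)\le1$. With Boolean features, $f\vee f=f$ is a $2$-ensemble, so $f$ has a network of width $w\le s^{O(1)}$. Then $1-f$ has a network of width $w+1$. Put $\Lambda=\max(s,w+1)$.

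Apply Theorem 4.4 to $1-f$ over $\mathbb Q$, with $d=\Lambda^3$ and a cut of largest rank. We obtain $t$ channels, with lists of length $\Lambda^{O(1)}$, such that
$$R(f)\le R(1-f)+1\le\Lambda^{O(t+1)}.$$
It suffices to bound $t$ independently of $f$.

There is a constant $\eta>0$ such that, for every large even $\nu$, some cubic graph on $\nu$ vertices has at least $\eta\min(|U|,\nu-|U|)$ edges leaving each vertex set $U$ (Bollobás, 1988). If $t$ is large, take such a graph with $t/4\le\nu\le t/3$.

Define a CSP in which each vertex chooses a label in $[\Lambda]$ for each of its three edges, and the two ends of each edge must agree on its label. Its domain has size $d$, and it has $3\nu\le t$ occurrences. Each edge label appears in six occurrences, and $g$ is the product, over the edges, of the tests that these six copies agree. Across a partition of the occurrences, $g$ therefore has rank $\Lambda^b$, where $b$ counts the edges with copies on both sides.

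Apply Lemma D.1 to two copies of $1-f$. The product of the two wired models is $1-F$, where $F$ is a $2$-ensemble of wired copies of $f$ with domains of size $D=\Lambda^{O(1)}$. Equation (2) obtains $cg$ from $1-F$ by applying a linear map to each feature separately. So, across any partition of the features, the rank of $g$ is at most the rank of $F$ plus one.

Every binary tree over the features has a node with between one third and two thirds of the occurrences below it. Let $U$ and $U'$ be the sets of graph vertices with an occurrence below this node and elsewhere, respectively. Both have size at least $\nu/3$.

- If $|U\cap U'|\ge\nu/6$, then every edge touching $U\cap U'$ is counted by $b$, so $b\ge\nu/4$.
- Otherwise at least $\nu/6$ vertices lie outside $U$. Every edge leaving $U$ is counted, so $b\ge\eta\nu/6$.

Thus every network for $F$ has width at least $\Lambda^{\Omega(t)}-1$. Statement 3 provides one of width $(sD)^{O(1)}=\Lambda^{O(1)}$. Hence $t=O(1)$, and $R(f)\le s^{O(1)}$. ∎
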